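# On the Almost-Sure Learning Rate of Distributed LMS Strategies over Locally Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A single run of a constant step-size distributed strategy forgets its initial error, or diverges, at an almost-sure rate that can differ from the mean-square rate. We determine the limit of this rate for bounded-degree networks in which all agents have the same neighborhood out to a growing radius. The agents are statistically identical and use affine (LMS-type) updates with independent, non-degenerate, continuously distributed coefficients of finite variance. The step-size is arbitrary for diffusion and obeys an explicit restriction for consensus. The limit is given by a one-parameter variational formula, which also yields the rates of all error moments up to order two. The almost-sure rate of such networks is therefore local: in the limit, neither their size nor their spectral gap affects it. When the limit is below one, a steady-state distribution exists and is also local. When it is above one, the networks are almost surely unstable.**

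***Index Terms*—Diffusion strategy, consensus strategy, almost-sure stability, Lyapunov exponent, locality, steady-state distribution**

## I. Introduction

Diffusion and consensus strategies allow a network of agents to solve a common estimation problem through local exchanges. Under constant step-sizes the errors remain random for all time, and much of the available theory describes their averages over many experiments [3], [4].

Chen and Sayed [1] asked what can be guaranteed for a *single* run. They showed that, as the step-size vanishes, the steady-state error of each agent becomes Gaussian with the centralized covariance. They also recalled that the almost-sure and mean-square behaviors of a stand-alone filter can differ [2], and noted that coupling makes the corresponding question for networks much harder.

We take up that question at a fixed step-size. The almost-sure rate is set by the top Lyapunov exponent of a product of random matrices whose dimension grows with the network. The sign of this exponent decides whether a steady state exists at all. The tail analysis of decentralized least squares in [5] takes the sign as a hypothesis and bounds the exponent by a one-step norm.

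An exact answer faces two obstacles. First, the matrices have entries of both signs, so contributions from different routes through the network can cancel. Second, time tends to infinity before the network grows. A run therefore explores the whole graph, and rare bursts of growth anywhere may dominate it. It is not evident that a large network behaves like its infinite idealization. For all-to-all coupling, heuristic and numerical studies indicate that it does not [6], [7].

We overcome both obstacles for identical agents with affine updates over every bounded-degree, locally homogeneous geometry. This class includes rings, tori, regular graphs of large girth, their products, and locally convergent sequences of Cayley graphs. One formula gives the limiting rate in all these cases.

The closest earlier results concern directed polymers, whose link with Lyapunov exponents appears in [8], [9]. Cook and Derrida [9] predicted the exponent of large sparse random matrices by a non-rigorous reduction to a tree. A tree model with scalar complex weights was solved in [10], using the independence of branches. For positive scalar weights on a lattice, Comets and Vargas [11] showed that fractional-moment bounds become exact, using polynomial volume growth. Positive polymers on more general graphs are studied in [12].

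A general homogeneous geometry has neither independent branches nor polynomial growth, and our weights are signed matrices. To our knowledge, neither the formula nor the locality of the exponent was known in this setting. The conclusion is analogous to the locality of the percolation threshold [13], although we use no result from that work.

## II. Distributed Strategies and Their Learning Rates

A network of $N$ agents estimates a vector $w^o\in\mathbb R^M$. At time $i$, agent $k$ has the update vector

$$\hat s_{k,i}(w)=H_{k,i}(w-w^o)+v_{k,i}\tag{1}$$

where $H_{k,i}$ is a random symmetric matrix. For LMS with regressor $u$ and measurement $u^Tw^o+z$, we have $H=uu^T$ and $v=-uz$.

Let $W=[W_{kl}]$ be a doubly stochastic matrix of combination weights ($A^T$ in the notation of [1]), and let $\mu>0$. The adapt-then-combine diffusion strategy and the consensus strategy are, respectively,

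$$w_{k,i}=\sum_l W_{kl}\big[w_{l,i-1}-\mu\hat s_{l,i}(w_{l,i-1})\big]\tag{2}$$

$$w_{k,i}=\sum_l W_{kl}w_{l,i-1}-\mu\hat s_{k,i}(w_{k,i-1})\tag{3}$$

The intermediate variables of combine-then-adapt diffusion obey (2), so that strategy needs no separate treatment. Initial conditions are deterministic.

Set $V=W$ for diffusion and $V=I_N$ for consensus, and let $\mathcal U=V\otimes I_M$. We call $\mathcal H_i=\mathrm{diag}\{H_{k,i}\}$ the $i$th *layer*. The errors $\tilde w_{k,i}=w^o-w_{k,i}$, stacked over the agents, satisfy

$$\tilde w_i=\mathcal B_i\tilde w_{i-1}+\mu\,\mathcal Uv_i,\qquad \mathcal B_i\triangleq W\otimes I_M-\mu\,\mathcal U\mathcal H_i\tag{4}$$

The layers will be i.i.d., so we may reverse their order and work with

$$\Phi_n\triangleq\mathcal B_1\cdots\mathcal B_n,\qquad T_n\triangleq\Phi_n\,\mathcal U\tag{5}$$

The $M\times M$ block $T_n(k,l)$ is the gain with which noise injected at agent $l$ reaches agent $k$ after $n$ further iterations. Note that $\Phi_{n+1}=T_n\Xi_{n+1}$, where $\Xi_i=I-\mu\mathcal H_i$ for diffusion and $\Xi_i=\mathcal B_i$ for consensus.

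We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. For an array of blocks, $|X|_p\triangleq(\sum_{k,l}|X(k,l)|^p)^{1/p}$, so that $|X|_2=|X|$. For a random quantity, let $\langle Z\rangle_q\triangleq(\mathbb E|Z|^q)^{1/q}$ if $q>0$, and $\langle Z\rangle_0\triangleq\exp\mathbb E\log|Z|$. The learning rates of the network are

$$\rho_q\triangleq\lim_{n\to\infty}\langle\Phi_n\rangle_q^{1/n},\qquad 0\le q\le2\tag{6}$$

These limits exist by submultiplicativity and are nondecreasing in $q$. The number $\rho_2$ is the root-mean-square rate, and $\rho_0$ is the almost-sure rate [14].

Let $\bar H=\mathbb EH_{k,i}$. Centralized descent with exact gradients has rate $\rho_c\triangleq\|I-\mu\bar H\|$. Since $\mathbb E\Phi_n(\mathbb 1\otimes x)=\mathbb 1\otimes(I-\mu\bar H)^nx$, we always have

$$\rho_1\ge\rho_c\tag{7}$$

## III. Modeling Assumptions

The first two conditions concern the data, and the last two concern the network.

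*Assumption 1 (Independent data):* The pairs $(H_{k,i},v_{k,i})$ are i.i.d. over $k$ and $i$, with $\mathbb E|H|^2<\infty$, $\mathbb Ev=0$ and $\mathbb E|v|^2<\infty$. ■

*Assumption 2 (Non-degenerate data):* There exist $K_0>0$ and $\beta\in(0,1]$ such that

$$\Pr\{|\mathrm{Tr}(SH)-x|\le\epsilon\}\le K_0\,\epsilon^\beta\tag{8}$$

for all symmetric $S$ with $|S|=1$, all real $x$, and all $\epsilon>0$. ■

LMS satisfies both conditions on $H$ whenever $u$ has a bounded density and a finite fourth moment. Indeed, $S$ has an eigenvalue of modulus at least $M^{-1/2}$. Integrating first along its eigenvector bounds the probability in (8) by $CL^{M-1}\sqrt\epsilon+\Pr\{|u|>L\}$, and we may take $L=\epsilon^{-1/(4M)}$.

A *pattern* is a connected, vertex-transitive weighted network $\mathcal G$, finite or infinite. Its weight matrix is doubly stochastic, with at most $d$ nonzero entries in each row and column. We fix one of its agents, $o$.

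The $R$-neighborhood of an agent consists of the agents within $R$ links of it, directions ignored, together with the weights among them. A finite network *matches $\mathcal G$ to radius $R$* if the $R$-neighborhood of each of its agents is isomorphic to that of $o$ as a rooted weighted graph.

*Assumption 3 (Local homogeneity):* We are given a sequence of finite networks that match a pattern $\mathcal G$ to radii $R\to\infty$. ■

Nothing is assumed about these networks beyond radius $R$. In particular, $N$ may grow arbitrarily fast with $R$.

*Assumption 4 (Step-size, for consensus only):* The self-weight $a=W_{oo}$ satisfies $\|aI-\mu\bar H\|+1-a=\rho_c$. ■

This holds if $\bar H\succeq0$ and $\mu[\lambda_{\min}(\bar H)+\lambda_{\max}(\bar H)]\le2a$. It ensures that the spectral norms of the blocks of $\bar{\mathcal B}\triangleq\mathbb E\mathcal B_i$ sum to $\rho_c$ along every row and column. Diffusion has this property at every step-size.

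## IV. Summary of Main Result

The matrices $T_n$ are well defined on $\mathcal G$, because each row and column has at most $d^{n+1}$ nonzero blocks. For $0<p\le2$, define on $\mathcal G$

$$h_p(n)\triangleq\mathbb E\sum_l|T_n(o,l)|^p,\qquad \tau(p)\triangleq\limsup_{n\to\infty}h_p(n)^{1/(pn)}\tag{9}$$

Each $h_p(n)$ depends only on the $(n+1)$-neighborhood of one agent. Let

$$\hat\tau(p)\triangleq\begin{cases}\tau(p),&0<p\le1\\ \max\{\tau(p),\rho_c\},&1<p\le2\end{cases}\qquad F(q)\triangleq\inf_{q\le p\le2,\ p>0}\hat\tau(p)\tag{10}$$

Theorem 1 below shows that, under Assumptions 1–4, $\rho_q\to F(q)$ for every $q\in[0,2]$. In particular,

$$\boxed{\ \lim_{R\to\infty}\rho_0=\inf_{0<p\le2}\hat\tau(p),\qquad \lim_{R\to\infty}\rho_2=\hat\tau(2)\ }\tag{11}$$

This is the network counterpart of the two rates of convergence in [2]. In the limit, mean-square theory gives the rate of a single run exactly when $\hat\tau$ attains its infimum at $p=2$.

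The right-hand sides of (11) involve the topology only through the pattern. For example, consider two regular graphs of large girth with the same degree and the same uniform link weight. Their almost-sure rates are nearly equal, even if one is an expander and the other has a bottleneck. Corollary 1 makes this locality uniform over patterns.

The formula also settles stability, except when $F(0)=1$. If $F(0)<1$, the networks with large $R$ have a steady-state distribution, and the law of each agent's error converges exponentially fast in $R$. If $F(0)>1$, they are almost surely unstable (Theorem 2).

The agreement with the centralized solution found in [1] has a counterpart at nonzero step-sizes. By Corollary 2, diffusion has $F(q)=\rho_c$ for all $q$ whenever the pattern satisfies

$$\mu^2\,\mathbb E\|H-\bar H\|^2\sum_{j\ge1}\sum_l\big([W^j]_{ol}\big)^2<\rho_c^2\tag{12}$$

For symmetric weights with a transient random walk, (12) holds for all small $\mu$.

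At larger step-sizes the agreement can fail completely. Take diffusion with $M=1$, and let each agent average $d$ others with weights $1/d$. Suppose that distinct walks of equal length from $o$ end at distinct agents, as in the limit of Cayley digraphs of growing girth. Then $\tau(p)=d^{1/p-1}e^{\Lambda(p)/p}$ with $\Lambda(p)=\log\mathbb E|1-\mu H|^p$, and (11) takes the form predicted in [9].

Now let $d=2$, $\mu=1.8$ and $H=u^2$, with $u$ standard Gaussian. Gaussian integration gives $\Lambda(1)=0.439\ldots$, $\Lambda(2)=1.962\ldots$ and $-0.683<\Lambda'(0)<-0.12$. By convexity, $\Lambda(p)$ is at least $p\Lambda'(0)$ on $(0,\frac12]$, at least $\Lambda(1)-(1-p)[\Lambda(2)-\Lambda(1)]$ on $[\frac12,1]$, and at least $p\Lambda(1)$ on $[1,2]$. These bounds give $F(0)\ge e^{0.01}$. Thus these networks are almost surely unstable for large $R$, although $\rho_c=0.8$ and each agent is almost surely stable on its own.

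Our results give no explicit bound on the speed of convergence in (11), and $\tau$ has a closed form only for special patterns. Non-affine updates, non-identical agents, and networks with exceptional neighborhoods are not covered by (11).

## V. Arguments and Analysis

The argument has three steps:

- First, we show that cancellations cost only a constant factor at any layer, whatever the size of the network. This bounds $\rho_0$ below by the *typical* growth of $T_n(o,\cdot)$ on the pattern (Lemmas 1–3).
- Second, we bound $\rho_0$ above by the *averaged* quantities $\hat\tau(p)$ (Lemma 4).
- Third, we show that the two bounds meet, unless the limit is $\rho_c$ (Lemmas 5 and 6). This is the main step.

The positive constants $c,C$ may change from line to line and never depend on time. They do not depend on $N$ unless we say so. In Lemmas 1–3 they depend only on $M$, $\mu$ and the law of $H$.

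We use two classical inequalities. For real martingale differences $\Delta_j$ and $1\le r\le2$, the von Bahr–Esseen inequality [15] states that

$$\mathbb E\Big|\sum_j\Delta_j\Big|^r\le2\sum_j\mathbb E|\Delta_j|^r\tag{13}$$

Let $Q(Y;\lambda)=\sup_x\Pr\{|Y-x|\le\lambda\}$. For independent real $Y_l$ and $0<\lambda_l\le\lambda$, the Kolmogorov–Rogozin inequality [16] states that, with an absolute constant $C$,

$$Q\Big(\sum_lY_l;\lambda\Big)\le C\lambda\Big(\sum_l\lambda_l^2\,[1-Q(Y_l;\lambda_l)]\Big)^{-1/2}\tag{14}$$

### A. Controlling Cancellations

A random vector or matrix $Z$ is *$n$-affine* if it depends on finitely many $H_{k,i}$ from $n$ layers, and is affine in each layer when the others are fixed. By (8), $H$ is not confined to a hyperplane of the symmetric matrices. Hence $\langle Z\rangle_2>0$ unless $Z$ is the zero function.

*Lemma 1 (Reverse moment inequality):* There exist $\nu\in(0,1)$ and $K\ge1$ such that every nonzero $n$-affine $Z$ satisfies

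$$\mathbb E|Z|^{-\nu}\le K^n\langle Z\rangle_2^{-\nu}\tag{15}$$

In particular, $\langle Z\rangle_0\ge K^{-n/\nu}\langle Z\rangle_2$.

*Proof:* First let $Z$ be scalar and $n=1$. Write $Z=z_0+\sum_lb_lX_l$, where $b_l>0$ and $X_l=\mathrm{Tr}(S_l(H_l-\bar H))$ with $S_l$ symmetric of unit norm. Constant $Z$ is trivial, so we assume $b^2=\sum_lb_l^2>0$.

We claim that $Q(Z;\epsilon b)\le C\epsilon^{\beta/2}$. It suffices to consider $\epsilon<1$. If some $b_l\ge\sqrt\epsilon\,b$, condition on the other terms and use (8). Otherwise, fix $\delta\le1$ with $K_0\delta^\beta\le\frac12$. Applying (14) with $\lambda_l=\delta b_l$ and $\lambda=\sqrt\epsilon\,b$ gives $Q(Z;\epsilon b)\le Q(Z;\lambda)\le C\sqrt\epsilon$.

Now normalize so that $\langle Z\rangle_2=1$. Let $s^2=\mathrm{Var}\,Z\le Cb^2$ and $\epsilon\le\frac14$. If $s\ge\sqrt\epsilon$, then $\epsilon\le C\sqrt\epsilon\,b$, and the claim gives $\Pr\{|Z|\le\epsilon\}\le C\epsilon^{\beta/4}$. If $s<\sqrt\epsilon$, then $|z_0|\ge\frac34$, and Chebyshev's inequality gives $\Pr\{|Z|\le\epsilon\}\le4\epsilon$. Thus (15) holds with $\nu=\beta/8$.

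Next let $Z$ be vector-valued with $\langle Z\rangle_2=1$. The eigenvalues $\theta_j$ of $\mathbb EZZ^T$ sum to one. Let $g$ be an independent standard Gaussian vector. The scalar case and convexity give

$$\mathbb E|g_1|^{-\nu}\,\mathbb E|Z|^{-\nu}=\mathbb E|g^TZ|^{-\nu}\le K\,\mathbb E\Big(\sum_j\theta_jg_j^2\Big)^{-\nu/2}\le K\,\mathbb E|g_1|^{-\nu}$$

Finally, use induction on $n$. The root-mean-square of $Z$ over the last $n-1$ layers is the norm of an affine function of the first layer, with values in a finite-dimensional subspace of $L^2$. The case $n=1$ applies to that function. The last assertion is Jensen's inequality. ∎

The next lemma follows the martingale method used for positive polymers [17], with Lemma 1 taking the place of positivity.

*Lemma 2 (Concentration):* For every nonzero $n$-affine $Z$ and all $|q|\le\nu/2$,

$$\mathbb E\exp\big(q\,[\log|Z|-\mathbb E\log|Z|]\big)\le e^{Cq^2n}\tag{16}$$

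*Proof:* By Lemma 1, $Z\ne0$ almost surely and $\log|Z|$ is integrable. Let $\mathbb E_i$ average over layer $i$ alone, and set $s_i^2=\mathbb E_i|Z|^2$. Lemma 1 gives $\mathbb E_i\exp(\nu|\log(|Z|/s_i)|)\le K+1$.

Therefore $\xi_i=\log|Z|-\mathbb E_i\log|Z|$ satisfies $\mathbb E_i\xi_i=0$ and $\mathbb E_ie^{\nu|\xi_i|}\le(K+1)^2$. From $e^x\le1+x+x^2e^{|x|}$ we get $\mathbb E_ie^{q\xi_i}\le e^{Cq^2}$.

Let $\mathcal F_i$ be generated by the first $i$ layers. The martingale differences of $\log|Z|$ are $\Delta_i=\mathbb E[\xi_i\mid\mathcal F_i]$. Jensen's inequality gives $\mathbb E[e^{q\Delta_i}\mid\mathcal F_{i-1}]\le e^{Cq^2}$, and iteration gives (16). ∎

*Lemma 3 (Joining two stretches of time):* Let $0\le q\le2$. Let $X$ be a deterministic, finitely supported block row, and let $Y$ be a deterministic matrix with finitely supported block rows $Y_l$. Then

$$\langle X\mathcal B_iY\rangle_q\ge c\Big(\sum_l|(X\mathcal U)_l|^2\,|Y_l|^2\Big)^{1/2}\tag{17}$$

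Consequently, on $\mathcal G$ or on any finite network, $g_q(n)\triangleq\min_k\langle T_n(k,\cdot)\rangle_q$ satisfies $g_q(n+m+1)\ge c\,g_q(n)\,g_q(m)$.

*Proof:* By (8), $\mathrm{Var}\,\mathrm{Tr}(SH)\ge c|S|^2$ for symmetric $S$. Taking $S=(xy^T+yx^T)/2$ gives $\mathrm{Var}(x^THy)\ge c|x|^2|y|^2$. The random part of $X\mathcal B_iY$ is the sum of the independent terms $-\mu(X\mathcal U)_lH_{l,i}Y_l$. Adding the variances of all entries, we obtain

$$\mathbb E|X\mathcal B_iY|^2\ge c\sum_l|(X\mathcal U)_l|^2\,|Y_l|^2\tag{18}$$

Lemma 1 turns (18) into (17).

Now write $T_{n+m+1}=\Phi_n\mathcal B_{n+1}T_m'$, where $T_m'$ is an independent copy of $T_m$. Apply (17) conditionally on $\Phi_n$ and $T_m'$. Then average over $T_m'$, using the concavity of $x^{q/2}$ (or of $\log x$ if $q=0$) with weights proportional to $|T_n(k,l)|^2$. This gives the second assertion. ∎

Since $g_q(0)>0$, Fekete's lemma shows that on $\mathcal G$ the limit

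$$\sigma_q\triangleq\lim_{n\to\infty}\langle T_n(o,\cdot)\rangle_q^{1/n}$$

exists and is positive. On a finite network, iterating Lemma 3 gives $\rho_q^{n+1}\ge c\,g_q(n)$. If $R>n$, the value $g_q(n)$ is the same as on $\mathcal G$. Hence

$$\liminf_{R\to\infty}\rho_q\ge\sigma_q,\qquad0\le q\le2\tag{19}$$

Moreover, Lemma 2 shows that for $0<q\le\nu/2$, with $C$ independent of $q$ and of the network,

$$\rho_0\ge e^{-Cq}\rho_q,\qquad\sigma_0\ge e^{-Cq}\sigma_q\tag{20}$$

### B. The Averaged Rates

We first record three facts about the pattern.

*Exchange of rows and columns.* Suppose that $f(k,l)\ge0$ vanishes beyond a fixed distance and is determined by the isomorphism type of a fixed-radius neighborhood of the pair. Then

$$\sum_lf(o,l)=\sum_kf(k,o)\tag{21}$$

Indeed, both sides equal $N^{-1}\sum_{k,l}f(k,l)$ on a matching network with $R$ large. This is the mass transport principle [18]. It gives $h_p(n)=\mathbb E|T_n(\cdot,o)|_p^p$. Also, $T_n^T$ has the law of the matrix $T_n$ built from $W^T$. Each estimate below for rows of $T_n$ therefore holds for columns as well, and conversely, with the same $h_p$.

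*One-step lower bound.* By (17) with $Y=\mathcal U(\cdot,l)$, and because the nonzero weights are bounded below,

$$\mathbb E|T_{n+1}(o,l)|^p\ge c\,\mathbb E\max_{m:V_{ml}>0}|T_n(o,m)|^p\ge c\sum_mV_{ml}\,\mathbb E|T_n(o,m)|^p$$

Summing over $l$ gives

$$h_p(n+1)\ge c\,h_p(n)\tag{22}$$

We also have $h_p(n)\le C^{n+1}$, so $0<\tau(p)<\infty$.

*Convexity.* By Hölder's inequality, $p^{-1}\log h_p(n)$ is a convex function of $1/p$. Hence so is $\log\tau(p)$.

*Lemma 4 (Upper bound):* For $0<p\le2$, we have $\limsup_{R\to\infty}\rho_p\le\hat\tau(p)$. If $p\le1$ or $\tau(p)>\rho_c$, the upper limit in (9) is a limit.

*Proof:* Work on $\mathcal G$, or on a network matching it to radius $n$. We claim that every finitely supported deterministic block column $x$ satisfies

$$\mathbb E|\Phi_nx|_p^p\le\Gamma_p(n)\,|x|_p^p\tag{23}$$

where

$$\Gamma_p(n)=\begin{cases}C\,h_p(n-1),&p\le1\\[2pt] C\rho_c^{pn}+C\sum_{s=0}^{n-1}h_p(s)\,\rho_c^{p(n-1-s)},&p>1\end{cases}$$

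For $p\le1$, use $\Phi_n=T_{n-1}\Xi_n$, the subadditivity of $t^p$, and $\mathbb E|\Xi_nx|_p^p\le C|x|_p^p$. For $p>1$, use the telescoping identity

$$\Phi_nx=\bar{\mathcal B}^nx-\mu\sum_{s=0}^{n-1}\sum_lT_s(\cdot,l)\,(H_{l,s+1}-\bar H)\,(\bar{\mathcal B}^{\,n-1-s}x)_l\tag{24}$$

The terms of the double sum are martingale differences in the lexicographic order of $(s,l)$. Apply (13) to each scalar entry and add. The row and column sums noted after Assumption 4 give $|\bar{\mathcal B}x|_p\le\rho_c|x|_p$, and (23) follows.

Iterating (23) gives $\rho_p^{pn}\le\Gamma_p(n)$ for $R\ge n$. Since $\limsup_n\Gamma_p(n)^{1/(pn)}\le\hat\tau(p)$, the first assertion follows.

Iterating on $\mathcal G$ with $x=\mathcal U(\cdot,o)$ gives $\tau(p)^{pn}\le\Gamma_p(n)$ for every $n$. This proves the second assertion for $p\le1$. Suppose now that $p>1$ and $\tau(p)>\rho_c$, and fix $\epsilon\in(0,1)$. In $\Gamma_p(n)$, the first term and the terms with $s\le(1-\epsilon)n$ add up to $o(\tau(p)^{pn})$. Hence, for all large $n$, some $s\in((1-\epsilon)n,n)$ satisfies $h_p(s)\ge c\,\tau(p)^{ps}/n$. By (22),

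$$\liminf_{n\to\infty}h_p(n)^{1/(pn)}\ge c^{\epsilon}\,\tau(p)$$

with $c$ independent of $\epsilon$. Let $\epsilon\to0$. ∎

### C. From Averages to Typical Growth

Routes through a general pattern can separate and meet again, so their gains are dependent. The next lemma shows that they nevertheless obey the same moment bound as the branches of a tree. It plays the role of the tree-graph inequalities of percolation [19]. Its proof adapts the Yurinskii–de Acosta martingale argument for norms of independent sums [20].

*Lemma 5 (Branching inequality):* Let $0<p<r\le\min\{2,2p\}$. For every set $S$ of $J$ agents of $\mathcal G$,

$$\Big(\mathbb E|T_n(S,\cdot)|_p^r\Big)^{1/r}\le e^{o(n)}\max\big\{J^{1/p}\tau(p)^n,\ J^{1/r}\tau(r)^n\big\}\tag{25}$$

where the sequence $o(n)$ does not depend on $S$ or $J$.

*Proof:* Put $b=\min\{p,1\}$, so that $|\cdot|_p^b$ is subadditive, and let $f=|T_n(S,\cdot)|_p^b$. Reveal the relevant matrices $H_{m,s}$ one at a time, in order of increasing $s$.

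Replacing $H_{m,s}$ by an independent copy $H'$ changes block $(k,l)$ of $T_n$ by

$$\mu\,T_{s-1}(k,m)\,(H_{m,s}-H')\,T'_{n-s}(m,l)$$

where $T'_{n-s}$ is built from the layers after $s$. Thus $f$ changes by at most

$$\big(\mu\,|T_{s-1}(S,m)|_p\ |H_{m,s}-H'|\ |T'_{n-s}(m,\cdot)|_p\big)^b$$

Averaging over $H'$ and the unrevealed matrices bounds the corresponding martingale difference:

$$|\Delta_{m,s}|\le C\,(1+|H_{m,s}|^b)\ |T_{s-1}(S,m)|_p^b\ h_p(n-s)^{b/p}$$

We have $r/b\in(1,2]$ and $\mathbb Ef\le(Jh_p(n))^{b/p}$. Therefore (13) gives

$$\mathbb E|T_n(S,\cdot)|_p^r\le C\,(Jh_p(n))^{r/p}+C\sum_{s=1}^nh_p(n-s)^{r/p}\sum_m\mathbb E|T_{s-1}(S,m)|_p^r\tag{26}$$

Let $\theta=\max\{\tau(p),\tau(r)\}$. If $S=\{o\}$, the inner sum equals $h_r(s-1)$. Hence $\mathbb E|T_n(o,\cdot)|_p^r\le e^{o(n)}\theta^{rn}$. The same bound holds for the column $T_n(\cdot,o)$.

For general $S$, the mass transport identity (21) gives

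$$\sum_m\mathbb E|T_s(S,m)|_p^r\le\sum_{k\in S}\sum_m\mathbb E\Big[|T_s(k,m)|^p\,|T_s(\cdot,m)|_p^{r-p}\Big]=J\,\mathbb E|T_s(\cdot,o)|_p^r$$

The second term of (26) is therefore at most $e^{o(n)}J\theta^{rn}$. Since $J\le J^{r/p}$, this proves (25). ∎

We will combine Lemma 5 with an interpolation inequality. Let $0<p<r$, $q>0$ and $p'=p+q(1-p/r)$. Every array satisfies $|X|_{p'}^{p'}\le|X|_p^p\,|X|^{p'-p}$. Hölder's inequality then gives

$$\mathbb E|X|_{p'}^{p'}\le\big(\mathbb E|X|_p^r\big)^{p/r}\,\langle X\rangle_q^{\,p'-p}\tag{27}$$

Take $X=T_n(o,\cdot)$ and $r=p'=q\le2$, and bound the first factor by Lemma 5. We obtain

$$\sigma_q\ge\tau(q)\quad\text{whenever }\tau(p)\le\tau(q)\text{ for some }p\in[q/2,q)\tag{28}$$

*Lemma 6 (Typical growth on the pattern):* If $\tau(p)>\rho_c$ for all $p\in(1,2]$, then

$$\sigma_0=\tau_*\triangleq\inf_{0<p\le2}\tau(p)$$

*Proof:* Since $|X|\le|X|_p$ for $p\le2$, Jensen's inequality gives $\sigma_0\le\tau_*$. In particular $\tau_*>0$. By (20), it remains to prove $\sigma_q\ge\tau_*$ for all small $q>0$. By Lemma 4, the upper limit in (9) is a limit for every $p$.

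By convexity, there is $p_*\in[0,2]$ such that $\tau$ is nonincreasing on $(0,p_*)$ and strictly increasing on $(p_*,2)$. If $p_*=0$, then (28) finishes the proof. Assume therefore that $p_*>0$, and fix $q\in(0,p_*)$ and $\epsilon>0$.

The function $\tau$ may have a corner at $p_*$, so we use two stretches of time. The first spreads the response over many agents. The second exploits the favorable data met by some of them.

*Step 1 (Spreading).* Choose $p_0\in(q,p_*)$ and $p$ with $(1/p_0-1/p)\log d<\epsilon$. Here we take $p=2$ if $p_*=2$, and $p\in(p_*,2)$ otherwise. Choose also $r_0\in(p_0,p_*)$ with $r_0\le2p_0$.

Let $\xi=|T_n(o,\cdot)|_{p_0}$. Since $\tau(r_0)\le\tau(p_0)$, Lemma 5 and (9) give

$$\langle\xi\rangle_{r_0}\le e^{o(n)}\tau(p_0)^n,\qquad\langle\xi\rangle_{p_0}=e^{o(n)}\tau(p_0)^n$$

As $q<p_0<r_0$, the log-convexity of moments gives $\langle\xi\rangle_q\ge e^{-o(n)}\tau(p_0)^n$. The row has at most $d^{n+1}$ nonzero blocks, so $|T_n(o,\cdot)|_p\ge d^{-(n+1)(1/p_0-1/p)}\xi$. Hence, for all large $n$,

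$$\mathbb E|T_n(o,\cdot)|_p^q\ge(e^{-\epsilon}\tau_*)^{qn}\tag{29}$$

If $p_*=2$, this proves the lemma. From now on, $p_*<p<2$.

*Step 2 (Selection).* Let $\kappa$ be the right derivative of $\log\tau$ at $p$. It is finite and positive, by convexity in $1/p$ and strict monotonicity near $p$. For $J\ge1$, put $m=\lfloor(\log J)/(p^2\kappa)\rfloor$. We claim that every set $S$ of $J$ agents satisfies

$$\langle T_m(S,\cdot)\rangle_q\ge c\,J^{1/p}(e^{-\epsilon}\tau_*)^m\tag{30}$$

where $c$ may depend on $p,q,\epsilon$, but not on $S$ or $J$.

Define $\Theta(t)=t^{-1}\log J+m\log\tau(t)$. Writing $\log J=p^2\kappa(m+\vartheta)$ with $0\le\vartheta<1$, we have for $t>p$

$$\frac{\Theta(t)-\Theta(p)}{t-p}=m\Big[\frac{\log\tau(t)-\log\tau(p)}{t-p}-\frac{\kappa p}{t}\Big]-\frac{\vartheta\kappa p}{t}$$

The bracket tends to zero as $t\downarrow p$. Fix $\delta>0$ with $(2+4/q)\delta\le\epsilon/2$. We can then choose $r\in(p,\min\{2,2p\}]$, independent of $J$, such that

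$$|\Theta(t)-\Theta(p)|\le(t-p)(\delta m+\kappa),\qquad p\le t\le r$$

Apply (27) to $X=T_m(S,\cdot)$. Here $p<p'<r$, because $q<r$. The left side of (27) equals $Jh_{p'}(m)=\exp(p'\Theta(p')+o(m))$, and Lemma 5 bounds the first factor on the right. Thus

$$(p'-p)\log\langle X\rangle_q\ge p'\,\Theta(p')-p\max\{\Theta(p),\Theta(r)\}-o(m)$$

Dividing by $p'-p=q(r-p)/r$ gives

$$\log\langle X\rangle_q\ge\Theta(p)-\Big(p'+\frac{pr}{q}\Big)(\delta m+\kappa)-o(m)\ge\Theta(p)-\epsilon m-C$$

Since $\tau(p)\ge\tau_*$, this proves (30).

*Step 3 (Joining).* Let $y_1\ge y_2\ge\cdots$ be the block norms of $T_n(o,\cdot)$ in decreasing order. Grouping them dyadically and using $q\le p$, we get

$$|T_n(o,\cdot)|_p^q\le\sum_{j:\ 1\le2^j\le d^{n+1}}\big(2^{j/p}\,y_{2^j}\big)^q$$

The sum has at most $Cn$ terms. By (29), there is a deterministic $J=J(n)$ with

$$\langle J^{1/p}y_J\rangle_q\ge c\,n^{-1/q}(e^{-\epsilon}\tau_*)^n$$

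Let $S$ be the positions of the $J$ largest blocks, and let $m$ correspond to $J$ as in Step 2. Write $T_{n+m+1}=\Phi_n\mathcal B_{n+1}T_m'$. The set $S$ depends only on the first $n$ layers, so it is independent of $T_m'$. Applying (17) to layer $n+1$, and then (30), gives

$$\langle T_{n+m+1}(o,\cdot)\rangle_q\ge c\,\big\langle y_J\,T_m'(S,\cdot)\big\rangle_q\ge c\,n^{-1/q}(e^{-\epsilon}\tau_*)^{n+m}$$

Letting $n\to\infty$ yields $\sigma_q\ge e^{-\epsilon}\tau_*$, and $\epsilon$ is arbitrary. ∎

### D. The Main Theorem and Its Consequences

*Theorem 1 (Limiting learning rates):* Under Assumptions 1–4,

$$\lim_{R\to\infty}\rho_q=F(q)\qquad\text{for every }q\in[0,2]$$

If $\tau(p)\le\rho_c$ for some $p\in(1,2]$, then $F(0)=\rho_c\ge\sigma_0$. Otherwise, $F(0)=\sigma_0$.

*Proof:* Since $\rho_q\le\rho_p$ for $q\le p$, Lemma 4 gives $\limsup\rho_q\le F(q)$. We prove the lower bound first for $q=0$.

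If $\tau(p)>\rho_c$ for all $p\in(1,2]$, then $\hat\tau=\tau$. Lemma 6 and (19) give $\liminf\rho_0\ge\sigma_0=F(0)$.

Suppose instead that $\tau(p)\le\rho_c$ for some $p\in(1,2]$. Then $0<\sigma_0\le\rho_c$, $F(0)\le\rho_c$ and $\limsup\rho_p\le\rho_c$. Given $t\in(0,1)$, choose $\lambda\in(0,1)$ with $\lambda t+(1-\lambda)p=1$. By (7) and Hölder's inequality,

$$\rho_c\le\rho_1\le\rho_t^{\lambda t}\,\rho_p^{(1-\lambda)p}$$

Hence $\liminf\rho_t\ge\rho_c$. Using (20) and letting $t\to0$ gives $\liminf\rho_0\ge\rho_c$. Together with the upper bound, this shows that $\rho_0\to F(0)=\rho_c$.

Now let $q>0$. If $F(q)=F(0)$, use $\rho_q\ge\rho_0$. If $q>1$ and $\hat\tau(q)=\rho_c$, use (7). In the remaining case, $\hat\tau(q)=\tau(q)$, and some $p<q$ satisfies

$$\tau(p)\le\hat\tau(p)<F(q)\le\tau(q)$$

By convexity, $\tau\le\tau(q)$ throughout $[p,q)$. Then (19) and (28) give $\liminf\rho_q\ge\tau(q)\ge F(q)$. ∎

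The theorem can be restated without an infinite pattern.

*Corollary 1 (Locality):* Consider diffusion under Assumptions 1 and 2. Fix the data law, the step-size, and a finite set of admissible nonzero weights. For every $\epsilon>0$ there is a radius $R$ with the following property. If all the agents of two finite doubly stochastic networks with admissible weights have mutually isomorphic $R$-neighborhoods, then the almost-sure rates of the two networks differ by at most $\epsilon$.

*Proof:* Otherwise there are violating pairs with $R\to\infty$. The degrees are bounded, so there are finitely many possible neighborhoods of each radius. Along a diagonal subsequence, the neighborhoods converge to those of a connected rooted network $\mathcal G$. All agents of $\mathcal G$ have isomorphic neighborhoods of every radius, so $\mathcal G$ is vertex-transitive by König's lemma. By Theorem 1, both rates converge to the same limit, which is a contradiction. ∎

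*Corollary 2 (Centralized rate):* For diffusion under Assumptions 1–3, condition (12) implies $F(q)=\rho_c$ for all $q\in[0,2]$.

*Proof:* Let $\gamma_j=\sum_l([W^{j+1}]_{ol})^2\le1$ and $b_n=h_2(n)/\rho_c^{2n}$. Apply (24) to the columns of $\mathcal U$ and take row $o$. The martingale differences are orthogonal, so

$$b_n\le M\gamma_n+\frac{\mu^2\,\mathbb E\|H-\bar H\|^2}{\rho_c^2}\sum_{s<n}b_s\,\gamma_{n-1-s}$$

By (12), the sequence $b_n$ is bounded, and therefore $\tau(2)\le\rho_c$. Theorem 1 gives $F(0)=F(2)=\rho_c$, and $F$ is nondecreasing. ∎

It remains to translate the rates into statements about individual agents.

*Theorem 2 (Single runs and the steady state):* Under Assumptions 1 and 2, parts (a)–(c) hold on every finite network with a primitive, doubly stochastic $W$.

(a) For every $x\ne0$ and every agent $k$, $|(\mathcal B_i\cdots\mathcal B_1x)_k|^{1/i}\to\rho_0$ almost surely.

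(b) If $\rho_0<1$, then $\tilde w_i$ converges in distribution to $\tilde w_\infty=\mu\sum_{s\ge0}T_sv_{s+1}$.

(c) If $\rho_0>1$ and the law of $Hx-v$ has no atoms for any $x\in\mathbb R^M$, then $|\tilde w_{k,i}|\to\infty$ in probability at every agent.

(d) Suppose also that Assumptions 3 and 4 hold and that $F(0)<1$. There are $p>0$, $\theta<1$ and a random vector $X_{\mathcal G}$, whose law depends on the network only through $\mathcal G$, with the following property. For all large $R$, we have $\rho_0<1$, and every agent $k$ admits a coupling with $\mathbb E|\tilde w_{k,\infty}-X_{\mathcal G}|^p\le C\theta^R$.

*Proof:* (a) In this part, constants may depend on the network and on $x$. Fix $j$ such that $W^j$ has positive entries. Each block $T_j(k,l)$ is nonzero when all layers vanish, so $\mathbb E|T_j(k,l)|^2>0$.

Split $\Phi_{n+2j+3}$ into independent factors $\Phi_j'\,\mathcal B\,\Psi\,\mathcal B'\,\Phi_j''\,\mathcal B''$, where $\Psi$ has the law of $\Phi_n$. Let $Z=(\Phi_{n+2j+3}x)_k$. Applying (18) to the three single layers gives $\mathbb E[|Z|^2\mid\Psi]\ge c\,|\Psi\mathcal U|^2$. Lemma 1, applied to the $2j+3$ layers outside $\Psi$, then gives

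$$\mathbb E\log|Z|\ge\mathbb E\log|T_n|-C=n\log\rho_0+o(n)$$

The last equality uses $T_n=\Phi_n\mathcal U$ and $\Phi_{n+1}=T_n\Xi_{n+1}$. The matching upper bound follows from (6).

By Lemma 2, $\log|Z|$ deviates from its mean by more than $\epsilon n$ with exponentially small probability. Reversing the layers does not change this probability, so the Borel–Cantelli lemma proves (a).

(b) Reversing time in (4) shows that $\tilde w_i$ has the law of $\Phi_i\tilde w_0+\mu\sum_{s<i}T_sv_{s+1}$. Almost surely, $|\Phi_s|^{1/s}\to\rho_0$ [14] and $|v_s|$ grows subexponentially. The series therefore converges, as in the classical argument of [21].

(c) Let $X$ and $X'$ be independent copies of $\tilde w_1$. Each agent's block is a constant plus a sum of independent atomless terms, so $X\ne X'$ almost surely. Continue both runs with the same later data.

Fix $L>0$, and let $\pi_i$ be the conditional probability, given those later data, that $|\tilde w_{k,i}|\le L$. By (a),

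$$(\mathbb E\pi_i)^2\le\mathbb E\pi_i^2\le\Pr\big\{|(\mathcal B_i\cdots\mathcal B_2(X-X'))_k|\le2L\big\}\to0$$

(d) Choose $p$ with $\hat\tau(p)<1$, and then $n$ with $\Gamma_p(n)<1$. Iterate (23) and pass from columns to rows. This gives $\theta<1$ such that $\mathbb E|T_s(k,\cdot)|_p^p\le C\theta^s$ for all $s$ and $k$, both on $\mathcal G$ and on every network with $R\ge n$. In particular, $\rho_0<1$.

Subadditivity for $p\le1$, or (13) for $p>1$, now gives $\mathbb E|(T_sv_{s+1})_k|^p\le C\theta^s$. Let $X_{\mathcal G}$ be the block at $o$ of the series in (b), formed on $\mathcal G$. The terms with $s<R$ have the same joint law at $k$ as at $o$, so we couple them to be equal. The two remaining tails have $p$th moments at most $C\theta^R$. ∎

For LMS with regressors that have a density, the condition in (c) holds whenever the measurement noise is independent of the regressor and almost surely nonzero. Under that condition and Assumptions 1–4, and apart from the case $F(0)=1$, the primitive networks with large $R$ have a steady-state distribution if and only if $\hat\tau(p)<1$ for some $p\in(0,2]$.
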